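# How Much Overparameterization is Needed in Weighted Low-Rank Factorization?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a matrix of rank $r^\star$ is fitted by least squares with entrywise weights between $1$ and $\kappa$, every search rank above $r^\star(\kappa-1)^2/4$ is known to be free of spurious local minima. This bound comes from the theory of general convex losses, whose worst cases are not entrywise. We show that it cannot be improved for entrywise weights. For every $\kappa>3$, the constant $(\kappa-1)^2/4$ is sharp as $r^\star\to\infty$, even if the weights take only two values. The order $\kappa^2r^\star$ is necessary for every $r^\star\ge2$, whereas $O(\kappa)$ suffices for $r^\star=1$. As a consequence, overparameterization does not cheaply protect matrix completion from a semi-random adversary. At sampling rate $p$, a perfectly incoherent rank-2 matrix can have spurious local minima at a search rank of order $1/p^2$.

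## 1 Introduction

Low-rank models are often fitted to data in which some entries matter more than others. Implicit-feedback recommenders [7] and word embeddings [12] assign the weights explicitly. In matrix completion with nonuniform sampling, the sampling probabilities play the same role. The standard approach, studied by Srebro and Jaakkola [14], is to apply local search to

$$
\underset{U\in\mathbb R^{n_1\times r},\;V\in\mathbb R^{n_2\times r}}{\text{minimize}}\quad f(U,V)=\sum_{i,j}W_{ij}\,(UV^T-Z)_{ij}^2,\qquad 1\le W_{ij}\le\kappa. \tag{1}
$$

We assume that $\operatorname{rank}Z\le r^\star$ and that the *search rank* satisfies $r\ge r^\star$. The optimal value is then zero, and a point with $f>0$ is called *spurious*. Since $f$ depends only on $UV^T$, strictness has to be understood up to a change of factorization.

**Definition 1 (Strict local minimum).** A critical point $(U,V)$ with factors of full column rank is a *strict local minimum* if the Hessian of $f$ is positive in every direction that changes $UV^T$ to first order.

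The remaining directions are tangent to the orbit $\{(US,VS^{-T})\}$, on which $f$ is constant. Such a point is therefore a local minimum in the usual sense.

Uniform weights produce no spurious local minima, but nonuniform weights can [14]. A common remedy is to increase $r$. The best guarantee for this remedy is due to Zhang [18], with asymmetric versions in [19, 11]. Appendix A.2 includes a short proof.

**Theorem 2 (No spurious local minima).** *If $r\ge r^\star$ and $r>r^\star(\kappa-1)^2/4$, then every second-order critical point of (1) satisfies $UV^T=Z$.*

### 1.1 How much overparameterization?

Theorem 2 is expensive. A weight ratio of $100$ calls for about $2450$ search dimensions per true dimension. The bound is sharp among all convex losses with condition number $\kappa$ [18], but those counterexamples use quadratic forms that couple different entries of the matrix. In (1), the quadratic form is diagonal, which is a severe restriction.

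For entrywise weights, the closest counterexample that we know is due to Li, Zhu and Tang [9]. It shows that $\kappa>3$ can create a spurious local minimum when $r=r^\star=1$, and it does not address overparameterization. To our knowledge, the following question has remained open.

**Do entrywise weights need less overparameterization than a general convex loss? What is the largest search rank at which (1) can have a spurious local minimum?**

### 1.2 Our results

We show that entrywise weights are as bad as general losses, except in rank one. The quadratic dependence on $\kappa$ already appears for a matrix made of two blocks of ones.

**Example 3.** Let $H$ be a Hadamard matrix of order $t\ge64$, and let $\kappa=32\sqrt t$. Index the rows by $(\chi,s_1,s_2,a_1,a_2)\in\{\pm1\}^3\times[t]^2$, and the columns by $(\chi',s_1',s_2',b_1,b_2)$ in the same set. Define

$$
Z=\frac{1+\chi\chi'}2,\qquad K=\frac{s_1s_1'H_{a_1b_1}+s_2s_2'H_{a_2b_2}}2,\qquad \theta=\frac{\kappa-2}{\kappa+4},\qquad g=\frac{5\kappa+2}{\kappa+4},
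$$

and choose the weights as follows.

| $W$ | $K=1$ | $K=0$ | $K=-1$ |
|---|---|---|---|
| $Z=1$ | $\kappa$ | $g$ | $2$ |
| $Z=0$ | $1$ | $\kappa$ | $1$ |

The ground truth $Z$ has rank $2$. The matrix $X=\theta K$ is orthogonal to $Z$, yet it is a strict local minimum at search rank $r=2t=\kappa^2/512$.

Our first theorem matches Theorem 2 in its constant, for every weight ratio. Ratios $\kappa<3$ need no overparameterization, by Theorem 2.

**Theorem 4 (Sharp constant).** *Let $\kappa>3$ and $0<\epsilon<1$. There is an $r_0=O(\kappa^4/\epsilon^5)$ such that, whenever $r^\star\ge r_0$ and*

$$
r^\star\le r\le(1-\epsilon)\,r^\star\,\frac{(\kappa-1)^2}{4},
$$

*some instance of (1) with weights in $\{1,\kappa\}$ has a spurious strict local minimum at search rank $r$.*

Our second theorem gives up a constant factor in order to cover every true rank above one.

**Theorem 5 (Sharp order).** *For every $r^\star\ge2$ and $\kappa\ge256$, some instance of (1) has a spurious strict local minimum at a search rank $r\ge\kappa^2r^\star/1600$.*

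The hypothesis $r^\star\ge2$ cannot be dropped.

**Proposition 6 (Rank one).** *If $r^\star=1$ and $r>3\kappa+1$, then every second-order critical point of (1) satisfies $UV^T=Z$.*

In Section 4, we carry Example 3 over to unweighted matrix completion.

### 1.3 Related work

**Counterexamples through convex optimization.** Our starting point is an idea of Zhang, Josz, Sojoudi and Lavaei [20]. Once the ground truth and a candidate point are fixed, the optimality conditions are linear matrix inequalities in the kernel of the loss. They used this to study restricted isometry without overparameterization, and it later led to sharp thresholds for general losses [21, 18]. We borrow from [18] the geometry of the worst case: a point with a flat spectrum, orthogonal to the truth. Our contribution is to realize this geometry with a diagonal kernel.

**Weighted low-rank approximation.** The problem is NP-hard for general targets [4]. For low-rank targets, Zhu, Li, Tang and Wakin [22] proved a benign landscape for small weight ratios. Ha, Liu and Barber [6] related second-order critical points to fixed points of projected gradient descent, and Lemma 10 below is their argument specialized to (1).

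**Adversarial sampling.** Cheng and Ge [2] showed that an adversary who reveals extra entries can create spurious local minima in matrix completion. They repaired the problem by reweighting, an approach developed further in [8]. Yalçın, Zhang, Lavaei and Sojoudi [17] found sampling patterns with exponentially many spurious solutions. These counterexamples take $r=r^\star$. Ours persist when $r/r^\star$ is polynomial in the matrix size.

### Notation

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of a vector. Also, $\|T\|_W^2=\sum_{ij}W_{ij}T_{ij}^2$, and $X^\dagger$ is the pseudoinverse of $X$. We call $X=UV^T$ a strict local minimum if $(U,V)$ is one. This does not depend on the factorization. A random vector $x$ is *isotropic* if $\mathbb E\,xx^T=I$.

## 2 Key idea: Adversarial weights via convex optimization

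Fix $Z$ and $X=UV^T$, and set $G=W\circ(X-Z)$. For a direction $(\dot U,\dot V)$, write $T=\dot UV^T+U\dot V^T$. The point $(U,V)$ is second-order critical exactly when

$$
GV=0,\qquad G^TU=0,\qquad Q:=\|T\|_W^2+2\langle G,\dot U\dot V^T\rangle\ge0\quad\text{for all }(\dot U,\dot V). \tag{2}
$$

Strictness means that $Q>0$ whenever $T\ne0$. At a critical point with factors of full column rank, we also have

$$
Q=\|T\|_W^2+2\langle G,TX^\dagger T\rangle. \tag{3}
$$

All of the conditions in (2) are linear in $W$. As in [20], finding the mildest weights that trap $X$ is therefore a semidefinite program:

$$
\underset{W,\;\kappa}{\text{minimize}}\quad\kappa\qquad\text{subject to}\qquad 1\le W_{ij}\le\kappa\quad\text{and (2)}. \tag{4}
$$

The proof of Theorem 2 is a lower bound on the value of (4). Asking for equality in that proof suggests two requirements on $X$ and $Z$.

1. The gradient should be $G=-\frac{2\kappa}{\kappa+1}Z$, with weights in $\{1,\kappa\}$. This forces $X_{ij}=\pm\frac{\kappa-1}{\kappa+1}Z_{ij}$ in every entry, with weight $1$ wherever the signs disagree.
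2. The escape directions should lie almost entirely on entries of weight $\kappa$. These are the matrices that combine the column space of $Z$ with the row space of $X$, or the reverse.

The requirements conflict. Since $X$ and $Z$ are orthogonal, half of their common mass lies on entries of weight $1$. We resolve the conflict by making their common support sparse, and tiling it with rectangles in two different ways, one for $Z$ and one for $X$. An escape direction then takes its rows from one tiling and its columns from the other, and mostly misses the support.

## 3 Closed-form solutions

We now give two families of feasible points for (4). All proofs are in the Appendix.

We treat a matrix as a function of an independent, uniformly random row and column, and replace sums by expectations. This rescales $f$, and rescales all singular values by a common factor. Suppose that $X=\sigma\,x\cdot y$, where $x\in\mathbb R^r$ depends on the row, $y\in\mathbb R^r$ depends on the column, and both are isotropic. Then $X$ has $r$ singular values equal to $\sigma$. Take the rows of $U,V$ to be $\sqrt\sigma x,\sqrt\sigma y$, and those of $\dot U,\dot V$ to be $d/\sqrt\sigma,d'/\sqrt\sigma$. Then

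$$
T=d\cdot y+x\cdot d',\qquad Q=\mathbb E[WT^2]+\frac2\sigma\,\mathbb E[G\;d\cdot d']. \tag{5}
$$

Our building block is a *sign pair of rank $t$*. This is a row label $u$, uniform on $\{\pm\sqrt t\,e_1,\dots,\pm\sqrt t\,e_t\}$, together with a column label $v$. The label $v$ is a random sign times the first $t$ entries of a random column of a Hadamard matrix of order at least $t$. Both labels are symmetric and isotropic, and

$$
|u|^2=|v|^2=t,\qquad u\cdot v/\sqrt t\in\{\pm1\}.
$$

### Two tilings of one support

Let $q$ be a prime. For $\alpha,\beta\in\mathbb F_q^2$, write $\alpha\sim\beta$ if $\alpha_2+\beta_2=\alpha_1\beta_1$, and let $\Gamma(\alpha)=\{\beta:\alpha\sim\beta\}$. This is the classical point-line graph without four-cycles [1]. Each $\Gamma(\alpha)$ has $q$ elements, and two distinct points have at most one common neighbor.

The *base rows* $(i_1,i_2)$ and *base columns* $(j_1,j_2)$ range over $\mathbb F_q^2\times\mathbb F_q^2$. The set

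$$
S=\{\,i_1\sim j_1\ \text{ and }\ i_2\sim j_2\,\}
$$

is partitioned by each of the following two families of $q^4$ rectangles $R=I_R\times J_R$, indexed by $(\alpha,\beta)$:

$$
\mathcal R_0:\ \ I_R=\{\alpha\}\times\Gamma(\beta),\ \ J_R=\Gamma(\alpha)\times\{\beta\};\qquad
\mathcal R_1:\ \ I_R=\Gamma(\alpha)\times\{\beta\},\ \ J_R=\{\alpha\}\times\Gamma(\beta).
$$

Give every $R\in\mathcal R_\ell$ its own independent sign pair $(u_R,v_R)$ of rank $t_\ell$. A row consists of a base row and all of the labels $u_R$. A column consists of a base column and all of the labels $v_R$. Set

$$
Z=\sum_{R\in\mathcal R_0}\mathbf 1_R\,\frac{u_R\cdot v_R}{\sqrt{t_0}},\qquad
X=\frac{\kappa-1}{\kappa+1}\sum_{R\in\mathcal R_1}\mathbf 1_R\,\frac{u_R\cdot v_R}{\sqrt{t_1}}.
$$

Let $W=1$ on the entries where $X$ and $Z$ have opposite signs, and $W=\kappa$ elsewhere.

**Proposition 7.** *The matrices $Z$ and $X$ have ranks $q^4t_0$ and $q^4t_1$. If*

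$$
\sqrt{t_1/t_0}\,\Big(1+\frac{2\kappa}q\Big)<\frac{\kappa-1}2,
$$

*then $X$ is a strict local minimum, and $\|G\|<\kappa\,\sigma_r(X)$.*

### Two communities

The first construction needs a large true rank. To reach rank two, take independent sign pairs $(u_1,v_1)$ and $(u_2,v_2)$ of rank $t$, and independent random signs $\chi,\chi'$. A row is $(\chi,u)$ with $u=(u_1,u_2)$, and a column is $(\chi',v)$ with $v=(v_1,v_2)$. Put

$$
k_\ell=u_\ell\cdot v_\ell/\sqrt t,\qquad K=(k_1+k_2)/2,
$$

and define $Z,\theta,g,W$ and $X=\theta K$ as in Example 3. That example is the case in which the Hadamard matrix has order exactly $t$.

**Proposition 8.** *If $64\le t\le\kappa^2/1024$, then $X$ is a strict local minimum of rank $r=2t$, and $\|G\|<\kappa\,\sigma_r(X)$.*

Theorems 4 and 5 follow from these two propositions by taking direct sums.

## 4 Application: Semi-random matrix completion

In the model of Cheng and Ge [2], each entry of $Z$ is revealed independently with probability $p$. An adversary may then reveal further entries. With $\Omega$ the final set, the learner minimizes

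$$
f_\Omega(U,V)=\sum_{(i,j)\in\Omega}(UV^T-Z)_{ij}^2 .
$$

**Theorem 9.** *Let $\kappa\ge512$ be an integer and let $p=1/(2\kappa)$. There are a size $n=O(\kappa^7\log\kappa)$ and a search rank $r\ge1/(4096p^2)$ with the following property. Let $Z$ be the $n\times n$ matrix with two equal diagonal blocks of ones. With probability at least $1-1/n$, the adversary can choose $\Omega$ so that $f_\Omega$ has a strict local minimum $X$ at search rank $r$, with $\|X-Z\|_F\ge\|Z\|_F$.*

For large $\kappa$, this search rank exceeds $n^{1/4}$. Yet the completion problem is easy. Nuclear norm minimization recovers $Z$ from the random entries alone [13], and extra entries only shrink its feasible set.

## 5 Conclusions

Entrywise weights do not reduce the overparameterization that a benign landscape requires. The largest search rank with spurious local minima is $\Theta(\kappa^2r^\star)$ for all $r^\star\ge2$ and large $\kappa$. For every fixed $\kappa>3$, it is $(1-o(1))\,r^\star(\kappa-1)^2/4$ as $r^\star\to\infty$.

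We have not determined the constant for a fixed $r^\star\ge2$, and we do not know whether the linear bound for $r^\star=1$ is tight. Our results concern the existence of spurious local minima, not the chance that a random initialization finds them. The counterexamples survive the balancing penalty $\|U^TU-V^TV\|_F^2$, because their factors can be balanced. We make no claim about penalties on row norms.

## References

[1] W. G. Brown. On graphs that do not contain a Thomsen graph. *Canad. Math. Bull.*, 1966.

[2] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[3] D. Gale. A theorem on flows in networks. *Pacific J. Math.*, 1957.

[4] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

[5] G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

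[6] W. Ha, H. Liu and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 2020.

[7] Y. Hu, Y. Koren and C. Volinsky. Collaborative filtering for implicit feedback datasets. *ICDM*, 2008.

[8] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*, 2024.

[9] Q. Li, Z. Zhu and G. Tang. The non-convex geometry of low-rank matrix optimization. *Inf. Inference*, 2019.

[10] J. Markdahl, J. Thunberg and J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control*, 2018.

[11] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[12] J. Pennington, R. Socher and C. Manning. GloVe: Global vectors for word representation. *EMNLP*, 2014.

[13] B. Recht. A simpler approach to matrix completion. *JMLR*, 2011.

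[14] N. Srebro and T. Jaakkola. Weighted low-rank approximations. *ICML*, 2003.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[16] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1936.

[17] B. Yalçın, H. Zhang, J. Lavaei and S. Sojoudi. Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. *AISTATS*, 2022.

[18] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. *Math. Program.*, 2025.

[19] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. *SIAM J. Optim.*, 2025.

[20] R. Y. Zhang, C. Josz, S. Sojoudi and J. Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? *NeurIPS*, 2018.

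[21] R. Y. Zhang, S. Sojoudi and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *JMLR*, 2019.

[22] Z. Zhu, Q. Li, G. Tang and M. B. Wakin. Global optimality in low-rank matrix optimization. *IEEE Trans. Signal Process.*, 2018.

## A Proofs of Main Results

### A.1 Technical lemmas

**Lemma 10.** *At a spurious second-order critical point of (1), both factors have full column rank, and $\|G\|\le\kappa\,\sigma_r(X)$.*

*Proof.* Suppose that $Uy=0$ for a unit vector $y$. Take $\dot U=s\,ay^T$ and $\dot V=by^T/s$, with $a,b$ arbitrary. Then $Q=O(s^2)+2a^TGb$ as $s\to0$. This forces $G=0$, and hence $f=0$, a contradiction. The same argument applies to $V$.

Now let $(x,y)$ be a singular pair of $X$ for $\sigma_r(X)$. Let $a,b$ be unit singular vectors of $G$, signed so that $a^TGb=-\|G\|$. By (2), $a$ and $b$ are orthogonal to the column and row spaces of $X$. Substituting $T=ay^T+xb^T$ into (3) gives $0\le2\kappa-2\|G\|/\sigma_r(X)$. ∎

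**Lemma 11 (Direct sums).** *Let $X_1,\dots,X_m$ be strict local minima of instances $(Z_\alpha,W_\alpha)$, with gradients $G_\alpha$. Let $\sigma$ be the smallest nonzero singular value among the $X_\alpha$, and suppose that $\gamma:=\max_\alpha\|G_\alpha\|<\kappa\sigma$. Then $\bigoplus X_\alpha$ is a strict local minimum for the target $\bigoplus Z_\alpha$, when the off-diagonal blocks have weight $\kappa$.*

*Proof.* The gradient is $\bigoplus G_\alpha$, so the point is critical. Split $T$ into blocks $T_{\alpha\beta}$. By (3),

$$
Q=\sum_\alpha Q_\alpha(T_{\alpha\alpha})+\sum_{\alpha\ne\beta}\Big(\kappa\|T_{\alpha\beta}\|_F^2+2\langle G_\alpha,T_{\alpha\beta}X_\beta^\dagger T_{\beta\alpha}\rangle\Big).
$$

Let $P_\alpha$ and $P_\alpha'$ project onto the orthogonal complements of the column and row spaces of $X_\alpha$. Since $G_\alpha=P_\alpha G_\alpha P_\alpha'$,

$$
2\,|\langle G_\alpha,T_{\alpha\beta}X_\beta^\dagger T_{\beta\alpha}\rangle|\le\frac\gamma\sigma\Big(\|P_\alpha T_{\alpha\beta}\|_F^2+\|T_{\beta\alpha}P_\alpha'\|_F^2\Big).
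$$

The form of $T$ gives $P_\alpha T_{\alpha\beta}P_\beta'=0$, so $\|P_\alpha T_{\alpha\beta}\|_F^2+\|T_{\alpha\beta}P_\beta'\|_F^2\le\|T_{\alpha\beta}\|_F^2$. The second sum in $Q$ is therefore at least $(\kappa-\gamma/\sigma)\sum_{\alpha\ne\beta}\|T_{\alpha\beta}\|_F^2$. ∎

### A.2 Proof of Theorem 2

Consider a spurious second-order critical point, and put $\sigma=\sigma_r(X)$ and $c=(\kappa+1)/(2\kappa)$. Multiply $(W_{ij}-1)(\kappa-W_{ij})\ge0$ by $(X-Z)_{ij}^2$, sum over the entries, and use $\langle G,X\rangle=0$. This gives

$$
0\le\kappa\Big(2\langle X-cG,Z\rangle-\|Z\|_F^2-\|X\|_F^2\Big)-\|G\|_F^2. \tag{6}
$$

By the Eckart–Young theorem [16], $2\langle X-cG,Z\rangle-\|Z\|_F^2$ is at most the sum of the $r^\star$ largest squared singular values of $X-cG$. By (2), the nonzero singular values of $X-cG$ are those of $X$ together with those of $cG$.

Suppose that $j$ of the largest $r^\star$ come from $cG$. If $j=0$, the right side of (6) is at most $-\|G\|_F^2<0$. If $j\ge1$, we use $\kappa c^2-1=(\kappa-1)^2/(4\kappa)$ and Lemma 10 to bound it by

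$$
\kappa\sigma^2\Big[j\,\frac{(\kappa-1)^2}4-(r-r^\star+j)\Big].
$$

The bracket is affine in $j$, nonpositive at $j=0$, and negative at $j=r^\star$. Hence it is negative, contradicting (6). ∎

### A.3 Proof of Proposition 7

**The tilings are transversal.** There are fewer than $2q$ adjacent pairs in $\Gamma(\alpha)\times\Gamma(\alpha')$. Indeed, a point of $\Gamma(\alpha)$ other than $\alpha'$ has at most one neighbor in $\Gamma(\alpha')$, and $\alpha'$ itself has $q$.

For $R\in\mathcal R_0$ and $R'\in\mathcal R_1$, the second coordinates of $I_R\times J_{R'}$ range over such a product. So do the first coordinates of $I_{R'}\times J_R$. Consequently,

$$
S\text{ occupies at most a fraction }2/q\text{ of each of }I_R\times J_{R'}\text{ and }I_{R'}\times J_R. \tag{7}
$$

**First-order condition.** Each $I_R$ and each $J_R$ has probability $q^{-3}$. Stack the row features $q^{3/2}\mathbf 1_{I_R}u_R$ into a vector $a$ for $R\in\mathcal R_0$, and into a vector $x$ for $R\in\mathcal R_1$. Stack the column features $q^{3/2}\mathbf 1_{J_R}v_R$ into $b$ and $y$ in the same way.

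The labels are independent and centered, so $(a,x)$ and $(b,y)$ are isotropic. Moreover,

$$
Z=\zeta\,a\cdot b,\qquad X=\sigma\,x\cdot y,\qquad \zeta=\frac{q^{-3}}{\sqrt{t_0}},\qquad\sigma=\frac{\kappa-1}{\kappa+1}\cdot\frac{q^{-3}}{\sqrt{t_1}}.
$$

This gives the stated ranks.

On $S$, we have $X=\pm\frac{\kappa-1}{\kappa+1}Z$, and off $S$ both matrices vanish. Checking the two signs yields $G=-\frac{2\kappa}{\kappa+1}Z$. Since $\mathbb E\,ax^T=0$ and $\mathbb E\,by^T=0$, the point is critical. Put

$$
\Lambda:=\frac{\|G\|}\sigma=\frac{2\kappa}{\kappa-1}\sqrt{t_1/t_0}.
$$

The hypothesis says that $\Lambda(1/\kappa+2/q)<1$. In particular, $\Lambda<\kappa$.

**Second-order condition.** Given $d,d'$, define

$$
M=\mathbb E\,ad^T,\qquad N=\mathbb E\,b\,d'^T,\qquad T_1=a^TMy+x^TN^Tb.
$$

Isotropy gives $\mathbb E[TT_1]=\mathbb E[T_1^2]=\|M\|_F^2+\|N\|_F^2$. By (5),

$$
Q=\mathbb E[WT^2]-2\Lambda\langle M,N\rangle\ge\mathbb E[WT^2]-\Lambda\,\mathbb E[T_1^2]. \tag{8}
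$$

Expanding into blocks, $T_1$ is a sum over $R\in\mathcal R_0$ and $R'\in\mathcal R_1$ of the terms

$$
q^3\,\mathbf 1_{I_R\times J_{R'}}\,u_R^TM_{RR'}v_{R'}\qquad\text{and}\qquad q^3\,\mathbf 1_{I_{R'}\times J_R}\,u_{R'}^TN_{RR'}^Tv_R .
$$

Condition on the base row and base column. Any two of these terms differ in their row label or their column label, so they are orthogonal. The conditional second moment of each term is constant on its rectangle. Hence (7) gives

$$
\mathbb E[\mathbf 1_ST_1^2]\le\frac2q\,\mathbb E[T_1^2].
$$

Since $W=\kappa$ off $S$ and $W\ge1$ on $S$, the Cauchy–Schwarz inequality yields

$$
\big(\mathbb E[T_1^2]\big)^2=\big(\mathbb E[TT_1]\big)^2\le\mathbb E[WT^2]\;\mathbb E[T_1^2/W]\le\Big(\frac1\kappa+\frac2q\Big)\mathbb E[WT^2]\;\mathbb E[T_1^2].
$$

Substituting into (8), we get $Q\ge\big(1-\Lambda(1/\kappa+2/q)\big)\,\mathbb E[WT^2]$. This is positive whenever $T\ne0$. ∎

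### A.4 Proof of Proposition 8

The hypothesis implies $\kappa\ge256$, so that $2\le g\le5$ and $g/\theta\le5.05$. We have $X=\sigma\,u\cdot v$ with $\sigma=\theta/(2\sqrt t)$, and $u,v$ are isotropic in $\mathbb R^{2t}$.

**First-order condition.** The identities $\kappa(\theta-1)=-g-\theta$ and $-2(\theta+1)=-g+\theta$ show that, in all six cells of the table,

$$
G=-gZ-\chi\chi'X .
$$

The variables $\chi'$ and $v$ are independent and centered, so the average of $Gv$ along any row is zero. Likewise, the average of $Gu$ along any column is zero. The point is therefore critical.

The two terms of $G$ have orthogonal column spaces and orthogonal row spaces, and $\|Z\|=1/2$. Thus $\|G\|/\sigma=\max\{\Lambda,1\}$, where

$$
\Lambda:=\frac g{2\sigma}\le5.05\sqrt t<\kappa .
$$

We will also need the bound

$$
\Lambda\Big(\frac4{\kappa+3}+\frac1{2t}\Big)\le5.05\Big(\frac18+\frac1{16}\Big)<1. \tag{9}
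$$

**The zeros of $K$ see all but one direction.** Fix $u$ and a vector $y=(y_1,y_2)\in\mathbb R^{2t}$. Let $y^\parallel$ and $y^\perp$ be the components of $y$ parallel and orthogonal to $u$. By independence and $|u|^2=2t$,

$$
\mathbb E_v[k_1k_2(y\cdot v)^2]=\frac{2(y_1\cdot u_1)(y_2\cdot u_2)}t\le\frac{(y\cdot u)^2}{2t}=|y^\parallel|^2 .
$$

Since $\mathbf 1_{K=0}=(1-k_1k_2)/2$, it follows that

$$
\mathbb E_v[\mathbf 1_{K=0}\,(y\cdot v)^2]\ge\tfrac12|y^\perp|^2. \tag{10}
$$

The same holds with the roles of $u$ and $v$ exchanged.

**Splitting by parity.** Define

$$
m=\mathbb E[d\mid\chi],\qquad m'=\mathbb E[d'\mid\chi'],\qquad M=\mathbb E[\chi\,ud^T],\qquad N=\mathbb E[\chi'v\,d'^T].
$$

We have $\mathbb E[Z\,d\cdot d']\le\frac14(\mathbb E|m|^2+\mathbb E|m'|^2)$. Hence (5) gives

$$
Q\ge\mathbb E[W_0T^2]-\Lambda\big(\mathbb E|m|^2+\mathbb E|m'|^2\big)-2\langle M,N\rangle,
$$

where $W_0=1+Z+(\kappa-1)(1-Z)\mathbf 1_{K=0}\le W$.

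Split $d=d_e+d_o$ into its even and odd parts under $u\mapsto-u$, and split $d'$ likewise under $v\mapsto-v$. Then

$$
T=d_e\cdot v+u\cdot d_e'+T_o,\qquad T_o=d_o\cdot v+u\cdot d_o'.
$$

These three terms have different parities, and $W_0$ is invariant under both sign changes. They are therefore orthogonal under $W_0$, and $Q\ge Q_e+Q_e'+Q_o$, where

$$
Q_e=\mathbb E[W_0(d_e\cdot v)^2]-\Lambda\,\mathbb E|m|^2,\qquad Q_o=\mathbb E[W_0T_o^2]-2\langle M,N\rangle,
$$

and $Q_e'$ is the column analogue of $Q_e$.

**Even parts.** By (10), and because $\chi'$ is independent of $v$,

$$
\mathbb E[W_0(d_e\cdot v)^2]\ge\mathbb E|d_e^\parallel|^2+\frac{\kappa+3}4\,\mathbb E|d_e^\perp|^2 .
$$

The unit vector $u/|u|$ has covariance $I/(2t)$. Hence

$$
\big|\mathbb E[d_e^\parallel\mid\chi]\big|^2\le\frac1{2t}\,\mathbb E\big[|d_e^\parallel|^2\mid\chi\big].
$$

Since $m=\mathbb E[d_e^\parallel\mid\chi]+\mathbb E[d_e^\perp\mid\chi]$, Cauchy–Schwarz gives

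$$
\mathbb E|m|^2\le\Big(\frac1{2t}+\frac4{\kappa+3}\Big)\mathbb E[W_0(d_e\cdot v)^2].
$$

By (9), $Q_e>0$ unless $d_e=0$. Similarly, $Q_e'>0$ unless $d_e'=0$.

**Odd part.** Let $T_1=\chi\,u^TMv+\chi'u^TN^Tv$. Isotropy gives $\mathbb E[T_oT_1]=\mathbb E[T_1^2]=\|M\|_F^2+\|N\|_F^2$. Therefore

$$
Q_o=\mathbb E[(W_0-1)T_o^2]+\mathbb E[(T_o-T_1)^2]+\|M-N\|_F^2\ge0 .
$$

Suppose that equality holds. Then $T_o=T_1$, $M=N$, and $T_1$ vanishes wherever $W_0>1$.

Vanishing on $\{Z=1\}$ gives $M+M^T=0$. On $\{Z=0\}$ we then have $T_1=2\chi\,(M^Tu)\cdot v$, which must vanish whenever $K=0$. Skew-symmetry makes $M^Tu$ orthogonal to $u$, so (10) forces $M^Tu=0$ for every $u$. Thus $M=0$ and $T_o=0$.

We conclude that $Q\ge0$, with equality only if $T=0$. ∎

### A.5 Proofs of Theorems 4 and 5

For Theorem 4, choose a prime $q>8\kappa/\epsilon$ with $q=O(\kappa/\epsilon)$, and let $r_0=4q^4/\epsilon$. Write $r=q^4t_1+j$ with $0\le j<q^4$, and put $t_0=\lfloor(r^\star-j)/q^4\rfloor$. Then $t_0,t_1\ge1$, and

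$$
\frac{t_1}{t_0}\le\frac r{r^\star-2q^4}\le\frac{1-\epsilon}{1-\epsilon/2}\cdot\frac{(\kappa-1)^2}4\le\Big(1-\frac\epsilon2\Big)\frac{(\kappa-1)^2}4 .
$$

Since $(1+2\kappa/q)^{-2}\ge1-4\kappa/q>1-\epsilon/2$, Proposition 7 applies.

If $j>0$, append an exactly fitted block $X=Z=\lambda I_j$ with weights $\kappa$. For large $\lambda$, Lemma 11 applies. The resulting strict local minimum has rank $r$ and differs from the target, which has rank at most $r^\star$.

For Theorem 5, let $t=\lfloor\kappa^2/1024\rfloor\ge64$. Apply Lemma 11 to $\lfloor r^\star/2\rfloor$ copies of the instance in Proposition 8. The search rank is

$$
r=2t\lfloor r^\star/2\rfloor\ge\frac{2r^\star}3\cdot\frac{64}{65}\cdot\frac{\kappa^2}{1024}\ge\frac{\kappa^2r^\star}{1600}.\qquad∎
$$

### A.6 Proof of Proposition 6

The escape direction tilts $U$ toward the truth and refits each column. It is related to variable projection [5] and to the conformal directions used in synchronization [10].

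Let $Z=ab^T$, and consider a spurious second-order critical point. By Lemma 10 and a change of factorization, we may assume that $U^TU=I$. Let $v_j$ be row $j$ of $V$. Let $e_j=Uv_j-b_ja$ and $g_j$ be column $j$ of $X-Z$ and of $G$. Since $U^Tg_j=0$,

$$
\rho_j:=g_j\cdot e_j=-b_j\,(g_j\cdot a),\qquad\rho_j\ge|e_j|^2 .
$$

A column with $b_j=0$ has $e_j=0$ and $v_j=0$. We leave such columns fixed and omit them from the sums below.

For a unit vector $y$ with $Uy\perp a$, take

$$
\dot U=ay^T,\qquad\dot v_j=-c_jv_j+\tau_jy,\qquad c_j=\frac{y\cdot v_j}{b_j},\qquad\tau_j=\frac{\rho_j}{\kappa b_j}.
$$

Column $j$ of $T$ is $-c_je_j+\tau_jUy$. Since $U^Tg_j=0$, its weighted squared norm is at most $c_j^2\rho_j+\kappa\tau_j^2$. The same column contributes $2c_j^2\rho_j-2\tau_j\rho_j/b_j$ to $2\langle G,\dot U\dot V^T\rangle$. Thus

$$
0\le Q\le\sum_j\frac{\rho_j}{b_j^2}\Big(3(y\cdot v_j)^2-\frac{\rho_j}\kappa\Big).
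$$

Sum this over $r-1$ orthonormal choices of $y$. Because $y\cdot v_j=(Uy)\cdot e_j$, we have $\sum_y(y\cdot v_j)^2\le|e_j|^2\le\rho_j$. This gives

$$
0\le\Big(3-\frac{r-1}\kappa\Big)\sum_j\frac{\rho_j^2}{b_j^2}.
$$

Some $\rho_j$ is positive, so $r\le3\kappa+1$. ∎

### A.7 Proof of Theorem 9

Let $t$ be the largest power of two not exceeding $\kappa^2/1024$, so that $r=2t\ge1/(4096p^2)$. Take the instance of Proposition 8 with a Hadamard matrix of order $t$. It has $8t^2$ rows and columns.

Replace every row and column by $L$ copies, where $L$ is the smallest multiple of $\kappa(\kappa+4)$ above $C\kappa^3\log\kappa$, and $C$ is a large absolute constant. Then $n=8t^2L=O(\kappa^7\log\kappa)$. Put $\eta=1/(5\kappa)$.

**The adversary.** A block of weight $\kappa$ is revealed completely. For a block of weight $w\in\{1,2,g\}$, let $D=wL/\kappa$. This is an integer, and $D\le L/8$. The adversary makes the block exactly $D$-regular in two steps.

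First, it reveals entries independently to raise the sampling rate to $(1-2\eta)D/L\ge p$. Call the resulting zero-one matrix $A_0$. Apply the Chernoff and matrix Bernstein inequalities [15]. For an absolute constant $c>0$, the following hold except with probability $O(L)\exp(-c\eta^2D)$:

- every row sum and column sum of $A_0$ lies in $[(1-3\eta)D,(1-\eta)D]$;
- $\|A_0-\mathbb EA_0\|\le\eta D$.

Since $\eta^2D\ge(C/25)\log\kappa$, both hold in all blocks with probability at least $1-1/n$.

Second, let $\phi\in[\eta D,3\eta D]$ be the amount by which each row or column falls short of $D$. Let $\Phi$ be the total over rows, which equals the total over columns. By the max-flow min-cut criterion [3], the shortfall can be filled exactly if every rectangle $I\times J$ has at least $\phi(I)+\phi(J)-\Phi$ unrevealed entries.

Suppose that this quantity is positive and, by symmetry, that $|I|\le|J|$. Then $\phi(I)>\phi(J^c)$, so $3|I|>L-|J|$, and hence $|J|>L/4$. Every row of $I$ has at least $L/4-D\ge3\eta D$ unrevealed entries in $J$. Their total is at least $\phi(I)$, so the criterion holds.

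The added entries have row and column sums at most $3\eta D$. The final $D$-regular block $A$ therefore satisfies

$$
\big\|A-(D/L)\mathbf 1\mathbf 1^T\big\|\le\eta D+3\eta D+2\eta D=6\eta D .
$$

**Optimality conditions.** Write $\kappa\mathbf 1_\Omega=W+\Xi$. In each block, $\Xi$ has zero row and column sums, so $X$ is still critical. With respect to the uniform probability measure on a block, the spectral norm of $\Xi$ is at most $6\eta D\kappa/L\le30\eta$.

Split $d=\bar d+\tilde d$, where $\bar d$ is the average over the $L$ copies of a row, and split $d'$ likewise. Put $s^2=\mathbb E|\tilde d|^2$ and $s'^2=\mathbb E|\tilde d'|^2$. Let $\bar Q$ be the form (5) of the original instance at $(\bar d,\bar d')$. The weights $W$ are constant on blocks, so they contribute

$$
\bar Q+\mathbb E[W(\tilde d\cdot v)^2]+\mathbb E[W(u\cdot\tilde d')^2]\ge\bar Q+s^2+s'^2 .
$$

Because its row and column sums vanish, $\Xi$ contributes only

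$$
2\,\mathbb E\big[\Xi\,(\tilde d\cdot v)(u\cdot\tilde d')\big]+\frac2\sigma\,\mathbb E\big[\Xi\,(X-Z)\;\tilde d\cdot\tilde d'\big].
$$

The entries of $X-Z$ are constant on blocks and at most $2$ in magnitude, and $1/\sigma\le\kappa/15$. Apply the spectral bound in each block, followed by Cauchy–Schwarz and isotropy. The contribution of $\Xi$ is then at most

$$
60\eta\Big(1+\frac2\sigma\Big)ss'\le\frac67\,(s^2+s'^2)
$$

in magnitude.

The full quadratic form is thus at least $\bar Q+(s^2+s'^2)/7$. By Proposition 8, it is positive whenever $T\ne0$, so $X$ is a strict local minimum of $f_\Omega$. It is spurious because revealed entries with $Z=1$ have $X\ne1$. Finally, $\langle X,Z\rangle=0$, and so $\|X-Z\|_F\ge\|Z\|_F$. ∎
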